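# How far the oracle estimator of varying coefficient quantile regression can be improved under partial effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariate in varying coefficient quantile regression may act on some quantile levels and not on others. The usual oracle estimator only deletes covariates that act on none, and we determine how much this loses. We assume a fixed number of bounded covariates and a Lipschitz conditional density that is bounded away from zero at the quantiles of interest.

We derive the local minimax bound for an oracle that also knows the intervals on which each coefficient vanishes. Whenever an effect is partial, the gain in variance is unbounded over the levels where the effect is present. Under a margin condition that splines satisfy, we attain the bound without knowing the intervals.

Without that condition the answer is governed by a series. Suppose that false selection on each such interval must have probability at most $e^{-ca_n}$, for a regularly growing sequence $a_n=O(\log^2 n)$. If $\sum 1/(na_n)$ diverges, as it does for $a_n=\log n$, then at every distribution our estimator has asymptotic risk at most the bound, along sample sizes carrying asymptotically all the weight of the series. If the series converges, every such estimator has a fixed smooth distribution at which $\sqrt n$ times its uniform error diverges in probability along the full sequence of sample sizes.

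**Keywords:** Information bound; Oracle property; Partial covariate effects; Quantile regression; Series test

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) lets the effect of a covariate depend on the quantile level. In particular, an effect can be partial, for instance moving the lower tail of the response while leaving the upper quantiles unchanged. To retain such covariates, Peng et al. (2014) selected variables over a whole interval of levels. Zheng and Peng (2017) extended this to a class of adaptive LASSO weights and justified a BIC-type tuning parameter selector, and Zheng et al. (2015) treated high dimensions.

These papers establish oracle properties in the sense of Fan and Li (2001). Their benchmark is ordinary quantile regression after deleting the covariates that have no effect at any level. A partial effect is thus retained, but its being partial is not used. This raises two questions. (1) How much more accurate is an oracle that knows where each effect is absent? (2) Can one match that oracle from the data, while reporting the absent effects as exact zeros?

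We answer the first question in Theorem 1. The optimal limit is a Gaussian process that is pinned to zero where the effects are absent, and the pinning also reduces the variance where they are present. For the second question, Theorem 2 gives an estimator that identifies the true model on every subinterval of levels. It attains the bound under a margin condition. Without that condition, its asymptotic risk at the true distribution is still at most the bound outside a small set of sample sizes. Theorem 3 shows that the size of this set is sharp up to an arbitrarily slowly growing factor.

Together these results give a series test. Polynomially small probabilities of false selection, the order usually associated with BIC, are compatible with reaching the bound along a subsequence at every distribution. Probabilities $\exp\{-(\log n)^{1+\epsilon}\}$ are not compatible even with uniform $\sqrt n$-consistency along a subsequence at every distribution.

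The closest work on selection is Volgushev et al. (2014). They showed that the classical adaptive LASSO loses the uniform $\sqrt n$ rate when a coefficient runs into zero, and they proposed penalties acting on given regions of levels. Our lower bound concerns all estimators with a given false selection rate, and our estimator finds the regions itself. Leeb and Pötscher (2008) showed that sparse estimators have unbounded scaled risk along parameters that move with $n$. We use their change of measure, in a form close to Brown and Low (1996), and add a Baire category argument to obtain one distribution that serves for all large $n$. Brown et al. (1997) discuss the gap between fixed and moving parameters in function estimation.

The closest work on efficiency is Chen et al. (2017). They derived efficient scores for finitely many levels and for all levels, and gave an efficient one-step estimator for a fixed finite grid. Our update is a constrained version of theirs on a growing grid. Firpo et al. (2022) obtained gains from specified parametric restrictions across levels. Our restrictions are unknown and range over a continuum, and this is what produces the series test.

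Section 2 gives the information bound, Section 3 the estimator, and Section 4 the series test. Section 5 has concluding remarks, and the proofs are in the Appendix.

## 2 The information bound for varying coefficient quantile regression with partial effects

We observe $n$ independent copies of $(Y,X)$, where $X\in\mathbb R^p$ has first coordinate 1, $p\ge2$ is fixed, and

$$Q_Y(\tau\mid X)=X'\beta_0(\tau),\qquad \tau\in\Delta:=[\tau_L,\tau_U],\quad 0<\tau_L<\tau_U<1. \tag{1}$$

We write $u^{(j)}$ for the $j$th coordinate of $u$, a dot for differentiation in $\tau$, $\|\cdot\|_\infty$ for the supremum norm, and $L$ for Lebesgue measure. Intervals always have positive length.

The true model is $S_T=\{j\ge2:\beta_0^{(j)}\not\equiv0\}$. For $j\ge2$, the *null range* $N_j$ is the closure of the union of all intervals on which $\beta_0^{(j)}$ vanishes. Put $N_1=\emptyset$ and $N=(N_1,\dots,N_p)$. Covariate $j$ has a *partial effect* if $\emptyset\ne N_j\ne\Delta$.

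### 2.1 Technical conditions

**C1.** $X$ is bounded and $E(XX')>0$.

**C2.** The conditional density $f(y\mid x)$ is bounded and Lipschitz in $y$, uniformly in $x$. Moreover, $f_\tau(x):=f(x'\beta_0(\tau)\mid x)$ is bounded away from zero, uniformly in $x$ and $\tau\in\Delta$.

Let $\mathcal P$ be the set of distributions satisfying (1), C1 and C2, with constants that may depend on the distribution. Zheng and Peng (2017) require only third moments of $X$ and a local Lipschitz condition, so our conditions are somewhat stronger. The next condition is used only where it is named.

**C3** (margin condition). For each $j\ge2$, the set $N_j$ is a finite, possibly empty, union of intervals, and

$$L\{\tau\in\Delta\setminus N_j:|\beta_0^{(j)}(\tau)|\le u\}=O(|\log u|^{-3})\quad\text{as }u\downarrow0 .$$

Piecewise polynomial coefficients satisfy C3, since for them this measure is $O(u^c)$ for some $c>0$.

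### 2.2 Asymptotic lower bound

Let $\mathcal H$ be the Sobolev space of absolutely continuous $h:\Delta\to\mathbb R^p$ with square integrable derivative. Put $g_h(\tau,x)=f_\tau(x)x'h(\tau)$ on $\Delta$. Extend it linearly on $[0,\tau_L]$ and $[\tau_U,1]$ so that it vanishes at 0 and 1. The information norm is

$$\|h\|_I^2=E\int_0^1\dot g_h(\tau,X)^2\,d\tau .$$

For closed sets $A=(A_1,\dots,A_p)$, let $\mathcal H_A=\{h\in\mathcal H:h^{(j)}=0\text{ on }A_j\text{ for all }j\}$. Let $W_A$ be the continuous centered Gaussian process with reproducing kernel Hilbert space $(\mathcal H_A,\|\cdot\|_I)$. Thus, for every finite linear combination $\Lambda$ of coordinate evaluations,

$$\operatorname{Var}\Lambda(W_A)=\sup\{\Lambda(h)^2:h\in\mathcal H_A,\ \|h\|_I\le1\}. \tag{2}$$

A *loss* is a function $\ell(z)=\ell_0(\sup_{(\tau,c)\in\Gamma}|c'z(\tau)|)$, where $\Gamma\subset\Delta\times\mathbb R^p$ is bounded and $\ell_0\ge0$ is bounded, continuous and nondecreasing. This covers both pointwise and uniform errors. Estimators are measurable at each $\tau$, and outer expectations are used where necessary.

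For $P\in\mathcal P$, let $\mathcal P_n(M)$ consist of those $Q\in\mathcal P$ with $|dQ/dP-1|\le M/\sqrt n$ whose coefficient function $\beta_Q$ satisfies $\beta_Q^{(j)}=0$ on $N_j$ for all $j$. Let $G$ be the Gaussian limit of $\sqrt n(\hat\beta_{\rm oracle}-\beta_0)$, where $\hat\beta_{\rm oracle}$ is ordinary quantile regression on the intercept and $S_T$. This is the limit in Theorem 2 of Zheng and Peng (2017).

**Theorem 1.** *Let $P\in\mathcal P$.*

*(i) (Lower bound.) For every loss and every estimator $\hat\beta$, even one that uses $N$,*

$$\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{Q\in\mathcal P_n(M)}E_Q\,\ell\{\sqrt n(\hat\beta-\beta_Q)\}\ \ge\ E\ell(W_N).$$

*(ii) (Comparison.) $G$ is distributed as $W_N$ plus an independent centered Gaussian process. If covariate $j$ has a partial effect, then $\operatorname{Var}G^{(j)}(\tau)/\operatorname{Var}W_N^{(j)}(\tau)$ is unbounded on $\{\tau:\beta_0^{(j)}(\tau)\ne0\}$.*

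For an explicit case, let $X=(1,Z)'$ with $Z$ Bernoulli$(1/2)$, and let $N_2=[\tau_0,\tau_U]$. Write $\sigma_z=1/f_\tau((1,z)')$, $g_z=g_h(\cdot,(1,z)')$ and $g_\pm=(g_1\pm g_0)/2$. Then

$$\|h\|_I^2=\int_0^1(\dot g_+^2+\dot g_-^2),\qquad h^{(2)}=(\sigma_1-\sigma_0)g_++(\sigma_1+\sigma_0)g_- .$$

Since $\sigma_1=\sigma_0$ on $N_2$, the constraint is that $g_-$ vanishes there. Hence, for $\tau<\tau_0$,

$$\operatorname{Var}W_N^{(2)}(\tau)=(\sigma_1-\sigma_0)^2\tau(1-\tau)+(\sigma_1+\sigma_0)^2\tau(1-\tau/\tau_0).$$

The variance of $G^{(2)}(\tau)$ is the same expression with $\tau_0$ replaced by 1.

Take $\tau_0=0.25$, the cutoff in simulation set-up (IV) of Zheng and Peng (2017). If the effect has zero slope at $\tau=0.2$, the optimal variance there is one quarter of the oracle variance. Refitting the correct model separately at each level yields none of this gain, because the covariate is active at that level.

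## 3 The proposed estimator

We use two sequences.

**(T1)** $a_n\ge1$ is nondecreasing, $a_n\to\infty$, $a_{2n}/a_n\to1$ and $a_n=O(\log^2n)$.

**(T2)** $m=m_n$ is a nondecreasing sequence of positive integers with $m_n\to\infty$ and $m_n=O(\log\log n)$.

The first sets the probability of false selection. The second may grow as slowly as desired.

### 3.1 Computation algorithm

Let $t_k=\tau_L+k(\tau_U-\tau_L)/m$ for $0\le k\le m$, and put $t_{-1}=0$ and $t_{m+1}=1$. Let $\mathcal L$ be the space of continuous functions $\Delta\to\mathbb R^p$ that are linear between grid points. For vectors $r,s$ indexed by $0,\dots,m$, and extended by zero at $-1$ and $m+1$, write

$$[r,s]=\sum_{k=0}^{m+1}\frac{(r_k-r_{k-1})(s_k-s_{k-1})}{t_k-t_{k-1}} .$$

**Step 1:** Compute the unpenalized quantile regression process $\tilde\beta$ from the first $n_1=\lceil n/\sqrt m\rceil$ observations, which we call the pilot sample.

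**Step 2:** Put $\delta_n=1/(a_nm^5)$. For $j\ge2$, *accept* a closed interval $J\subset\Delta$ of length $1/m$ if

$$\sup_J\sqrt n\,|\tilde\beta^{(j)}|\le m\sqrt{a_n}\quad\text{and}\quad\sup_{s,t\in J,\ |s-t|\le\delta_n}\sqrt n\,|\tilde\beta^{(j)}(s)-\tilde\beta^{(j)}(t)|\le m^{-2}. \tag{3}$$

Let $\hat N_j$ be the union of the accepted intervals, with $\hat N_1=\emptyset$. Let $T_j$ be the set of grid points in $\hat N_j$.

**Step 3:** Put $t_k^*=t_k+n^{-1/4}$ for $k<m$ and $t_m^*=t_m-n^{-1/4}$. Estimate $f_{t_k}(x)$ by

$$\hat f_k(x)=\frac{t_k^*-t_k}{x'\{\tilde\beta(t_k^*)-\tilde\beta(t_k)\}}.$$

**Step 4:** Let $R_i(u)$ have entries

$$R_{ik}(u)=t_k-1\{Y_i\le X_i'\tilde\beta(t_k)\}-\hat f_k(X_i)X_i'u(t_k).$$

Let $\hat u$ minimize $\sum_{i>n_1}[R_i(u),R_i(u)]$ over $u\in\mathcal L$, subject to $u^{(j)}=-\tilde\beta^{(j)}$ on $T_j$ for all $j$. If this does not define $\hat u$ uniquely, set $\hat u=0$.

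**Step 5:** Set $\hat\beta^{(j)}(\tau)=\{\tilde\beta^{(j)}(\tau)+\hat u^{(j)}(\tau)\}\,1\{\tau\notin\hat N_j\}$.

The first test in (3) alone would erase effects much larger than $n^{-1/2}$. The second uses the fact that short increments of $\tilde\beta$ are far more accurate than its values. Step 4 then carries the information in the zeros to the remaining levels.

### 3.2 Asymptotic properties

**Theorem 2.** *Let $P\in\mathcal P$, and assume (T1) and (T2).*

*(i) (Selection.) For all large $n$, with probability at least $1-e^{-a_n}$, each $\hat\beta^{(j)}$ with $j\ge2$ vanishes on every interval of length at least $1/m_n$ on which $\beta_0^{(j)}$ vanishes. Also $\|\hat\beta-\beta_0\|_\infty=O_p(m_n^2\sqrt{a_n/n})$.*

*(ii) (Every distribution.) There is a nonrandom set $\mathcal B_P$ of sample sizes with*

$$\sum_{n\in\mathcal B_P}\frac1{n\,a_n\,m_n^5}\le17p \tag{4}$$

*such that, as $n\to\infty$ outside $\mathcal B_P$, we have $\|\hat\beta-\beta_0\|_\infty=O_p(n^{-1/2})$ and*

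$$\limsup E_P\,\ell\{\sqrt n(\hat\beta-\beta_0)\}\le E\ell(W_N)\quad\text{for every loss }\ell .$$

*(iii) (Efficiency.) Under C3 the set $\mathcal B_P$ is finite. Moreover, for every $M$ and every sequence $Q_n\in\mathcal P_n(M)$, the process $\sqrt n(\hat\beta-\beta_{Q_n})$ converges weakly to $W_N$ in the supremum norm under $Q_n$. Thus the bound of Theorem 1 is attained.*

By (i), a single fit consistently identifies the true model on each fixed subinterval of $\Delta$. If $m_n^2\sqrt{a_n}\le\log\log n$, it also has, along all $n$, the rate $n^{-1/2}\log\log n$ of Theorem 1 of Zheng and Peng (2017). For this choice, (4) shows that $\mathcal B_P$ has logarithmic density zero for every $P$.

## 4 A series test for the exceptional sample sizes

We say that an estimator *has exponent $a_n$* if the following holds. For every $P\in\mathcal P$, every $j\ge2$ and every interval $D$ on which $\beta_0^{(j)}$ vanishes, there is $c>0$ such that

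$$\Pr(\hat\beta^{(j)}\not\equiv0\text{ on }D)\le e^{-ca_n}\quad\text{for all large }n.$$

Both $c$ and the starting sample size may depend on $P$ and $D$, so no uniformity is required. The estimator of Section 3 has exponent $a_n$.

**Theorem 3.** *Assume (T1). Let $\mathcal B$ be a union of infinitely many blocks $\{2^l,\dots,2^{l+1}-1\}$ such that*

$$\sum_{n\in\mathcal B}\frac1{n\,a_n}<\infty. \tag{5}$$

*For every estimator with exponent $a_n$, there is $P\in\mathcal P$ with infinitely differentiable $\beta_0$ and $S_T=\{2\}$ under which*

$$\sqrt n\,\|\hat\beta^{(2)}-\beta_0^{(2)}\|_\infty\to\infty\quad\text{in probability as }n\to\infty\text{ in }\mathcal B .$$

Condition (5) cannot be weakened. If its series diverges, choose $m_n$ so that $\sum_{n\in\mathcal B}1/(na_nm_n^5)$ also diverges. Then (4) makes $\mathcal B\setminus\mathcal B_P$ infinite for every $P$. Taking $\mathcal B$ to consist of all sample sizes gives a dichotomy.

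**Corollary 1.** *Assume (T1), and put $\Sigma_n=\sum_{k\le n}1/(ka_k)$.*

*(i) If $\Sigma_n\to\infty$, there is an estimator with exponent $a_n$ that, at every $P\in\mathcal P$, has the rate and risk bound of Theorem 2(ii) outside a set $\mathcal B_P$ satisfying $\sum_{k\le n,\,k\in\mathcal B_P}1/(ka_k)=o(\Sigma_n)$.*

*(ii) If $\Sigma_n$ is bounded, every estimator with exponent $a_n$ has a distribution $P\in\mathcal P$, with infinitely differentiable $\beta_0$, at which $\sqrt n\|\hat\beta-\beta_0\|_\infty\to\infty$ in probability along the full sequence.*

The sequences $\log n$ and $\log n\,\log\log n$ fall under (i). The sequence $\log n\,(\log\log n)^{1+\epsilon}$ falls under (ii) for every $\epsilon>0$, so the conclusion of (ii) also holds for any larger exponent.

The series has a simple origin. To mislead an estimator at sample sizes near $2^l$, a coefficient must spend a length of about $1/a_{2^l}$ of the quantile axis at heights near $2^{-l/2}$. Different heights occupy disjoint sets of levels, and $\Delta$ has finite length.

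## 5 Concluding remarks

When some effect is partial, the usual oracle limit can be improved, and under C1–C3 the exact extent of the improvement is given by $W_N$. Without C3, the series $\sum1/(na_n)$ determines how much protection against false selection is compatible with that accuracy along subsequences.

The tuning in Section 3 was chosen to keep the proofs short, and we make no claim about its finite sample behavior. As with any sparse estimator, the risk guarantees are not uniform over local alternatives that violate the zeros. Growing $p$ and unbounded covariates are not covered.

## Appendix

Constants $C$ may depend on $P$. Let $F(\cdot\mid x)$ and $q(\cdot,x)$ be the conditional distribution and quantile functions. Put $U=F(Y\mid X)$, which is uniform and independent of $X$.

By C2, $x'\dot\beta_0(\tau)=1/f_\tau(x)$. Hence $f_\tau(x)$, $\dot\beta_0(\tau)$ and $H_\tau:=E\{f_\tau(X)XX'\}$ are Lipschitz in $\tau$, and $H_\tau$ is uniformly positive definite. Since $h(\tau)=H_\tau^{-1}E\{Xg_h(\tau,X)\}$, the norm $\|\cdot\|_I$ is equivalent to the Sobolev norm. In particular,

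$$\|h\|_\infty\le C\|h\|_I,\qquad\|h(t)-h(s)\|\le C|t-s|^{1/2}\|h\|_I. \tag{6}$$

By (2), (6) and Kolmogorov's criterion, $W_A$ has a continuous version.

We also use the following density fact.

**(D)** Smooth functions whose $j$th coordinate vanishes near $A_j$, for every $j$, are dense in $\mathcal H_A$.

Indeed, $\operatorname{sgn}(h^{(j)})(|h^{(j)}|-\epsilon)_+$ vanishes near $A_j$ and tends to $h^{(j)}$ in Sobolev norm as $\epsilon\downarrow0$. It can then be mollified.

### Proof of Theorem 1

**Step 1: Local models.** By C2 there is a compact interval $\Delta^+\subset(0,1)$, containing $\Delta$ in its interior, on which $f_\tau(x):=f(q(\tau,x)\mid x)$ is still bounded below and Lipschitz. Consider pairs $\theta=(h,r)$ of the following form:

- $h$ is smooth, is supported in the interior of $\Delta^+$, and satisfies $h|_\Delta\in\mathcal H_N$;
- $r(\tau,x)$ is a finite sum of products of a bounded function of $x$ and a smooth function of $\tau$ with compact support in $(0,1)\setminus\Delta$.

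Under $P_{\epsilon,\theta}$, keep the law of $X$ and let $Y=q(V,X)+\epsilon X'h(V)$, where $V$ has conditional distribution function $\tau-\epsilon r(\tau,X)$. For small $\epsilon$, model (1) holds with coefficient $\beta_0+\epsilon h$.

At a point with $u=F(y\mid x)\notin\Delta^+$, the likelihood ratio against $P$ is $1-\epsilon\dot r(u,x)$. For $u\in\Delta^+$ it is

$$\frac{f_v(x)}{f_u(x)}\cdot\frac{1-\epsilon\dot r(v,x)}{1+\epsilon f_v(x)x'\dot h(v)},\qquad\text{where }q(v,x)+\epsilon x'h(v)=q(u,x).$$

Here $v=u-\epsilon f_u(x)x'h(u)+O(\epsilon^2)$. The ratio is uniformly $1+O(\epsilon)$ and is Lipschitz in $u$. Hence $P_{n^{-1/2},\theta}\in\mathcal P_n(M)$ for some $M$ and all large $n$.

The derivative of the ratio at $\epsilon=0$ is almost everywhere $-\dot g_\theta(u,x)$, where $g_\theta=f_\tau(x)x'h(\tau)+r(\tau,x)$. Dominated convergence gives differentiability in quadratic mean. The local experiments are therefore asymptotically normal, with $\|\theta\|^2=E\int_0^1\dot g_\theta^2$.

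**Step 2: The bound.** Linear extension minimizes the integral over the two tails, so $\|\theta\|\ge\|h|_\Delta\|_I$. The function $g_h-f_\tau(x)x'h(\tau)$ is Lipschitz in $\tau$ and vanishes on $\Delta\cup\{0,1\}$. It can thus be approximated by admissible $r$ in the norm $(E\int\dot r^2)^{1/2}$, which gives $\inf_r\|(h,r)\|=\|h|_\Delta\|_I$. By (D) and (2),

$$\sup\{\Lambda(h|_\Delta)^2:\|\theta\|\le1\}=\operatorname{Var}\Lambda(W_N).$$

We now apply Theorem 3.11.5 of van der Vaart and Wellner (1996). It concerns asymptotically normal experiments and a parameter with a continuous linear derivative, here $\theta\mapsto h|_\Delta$. If a tight centered Gaussian element $W$ has the variances just displayed, the theorem states that the supremum over finite sets of $\theta$ of the limit inferior of the maximal risk is at least $E\ell(W)$, for subconvex $\ell$. Our losses have convex, symmetric, pointwise closed sublevel sets, as required. This proves (i).

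**Step 3: Comparison.** Let $S=\{1\}\cup S_T$. The oracle has influence function

$$\xi(\tau)=[E\{f_\tau(X)X_SX_S'\}]^{-1}X_S(\tau-1\{U\le\tau\}),$$

padded with zeros. Each $h\in\mathcal H_N$ has zero coordinates outside $S$, so integration over $U$ gives $E\{-\xi(\tau)\dot g_h(U,X)\}=h(\tau)$.

By Cauchy–Schwarz and (2), $\operatorname{Var}\Lambda(G)\ge\operatorname{Var}\Lambda(W_N)$ for all $\Lambda$. This gives the decomposition.

By (2) and (6), $\operatorname{Var}W_N^{(j)}(\tau)\le C\operatorname{dist}(\tau,N_j)$, whereas $\operatorname{Var}G^{(j)}(\tau)$ is bounded below for $j\in S_T$. The levels with $\beta_0^{(j)}\ne0$ are dense in $\Delta\setminus N_j$. For a partial effect they therefore come arbitrarily close to $N_j$. ∎

### Proof of Theorem 2

Write $\omega(z,\delta)=\sup_{|s-t|\le\delta}\|z(s)-z(t)\|$. We first record a standard estimate in the form needed.

**Lemma 1.** *Let $\tilde\beta$ be the quantile regression process from $k$ observations of $P\in\mathcal P$, and let $z=\sqrt k(\tilde\beta-\beta_0)$. For large $k$, $1\le x\le\log^3k$ and $\log^{-3}k\le\delta\le1/2$, with probability at least $1-Ce^{-x}$,*

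$$\|z\|_\infty\le C\sqrt x,\qquad\omega(z,\delta)\le C\sqrt{\delta\{x+\log(1/\delta)\}}.$$

*Proof.* Let $\psi_{b,\tau}=X(\tau-1\{Y\le X'b\})$, and let $\mathbb G_k=\sqrt k(\mathbb P_k-P)$. The coordinates of these functions and of their differences form bounded VC-type classes.

We use Corollary 5.1 of Chernozhukov et al. (2014) together with the concentration inequality of Bousquet (2002). On any subclass with second moments at most $Cd$, where $d\le1/2$, they give, with probability at least $1-pe^{-x}$,

$$\sup\|\mathbb G_k\psi\|\le C\big(\sqrt{d\,x_d}+x_d/\sqrt k\big),\qquad x_d=x+\log(1/d). \tag{7}$$

Taking $d=1/2$ bounds the whole process by $C\sqrt x$. Also

$$P\psi_{b,\tau}=-H_\tau\{b-\beta_0(\tau)\}+O(\|b-\beta_0(\tau)\|^2).$$

Let $\rho$ be a large multiple of $\sqrt{x/k}$. On the sphere $\|b-\beta_0(\tau)\|=\rho$, the subgradient $-\mathbb P_k\psi_{b,\tau}$ of the objective has positive outward component. By convexity, all minimizers lie within the sphere. This is the first bound.

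Almost surely, no hyperplane $y=x'b$ contains more than $p$ observations. Thus $\|\mathbb P_k\psi_{\tilde\beta(\tau),\tau}\|\le C/k$. Apply (7) with $d=\rho$ to the differences $\psi_{b,\tau}-\psi_{\beta_0(\tau),\tau}$ with $\|b-\beta_0(\tau)\|\le\rho$. This yields, uniformly in $\tau$,

$$z(\tau)=H_\tau^{-1}\mathbb G_k\psi_{\beta_0(\tau),\tau}+O(k^{-1/5}).$$

Finally, apply (7) with $d=\delta$ to the increments of $\psi_{\beta_0(\tau),\tau}$, and use the Lipschitz continuity of $H_\tau^{-1}$. ∎

#### Part I (selection)

**Step 1: The pilot event.** Let $e_n=\sqrt n(\tilde\beta-\beta_0)$, and define

$$\Omega_n=\{\|e_n\|_\infty\le m\sqrt{a_n},\ \omega(e_n,\delta_n)\le m^{-2}\},\qquad\Omega_n'=\Omega_n\cap\{\omega(e_n,1/m)\le m^{-1/5}\}.$$

We have $\sqrt{n/n_1}\le m^{1/4}$. Lemma 1 with $(x,\delta)=(2a_n,\delta_n)$ bounds the two quantities in $\Omega_n$ by $Cm^{1/4}\sqrt{a_n}$ and $Cm^{-9/4}\sqrt{\log m}$. Hence $\Pr(\Omega_n^c)\le e^{-a_n}$ for large $n$. The choice $(x,\delta)=(\log m,1/m)$ gives $\Pr(\Omega_n')\to1$.

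On $\Omega_n$, every closed interval of length $1/m$ on which $\beta_0^{(j)}$ vanishes is accepted. This proves the first assertion of (i).

**Step 2: The size of erased effects.** Put $\eta=m^{-2}$ and $y_j=\sqrt n|\beta_0^{(j)}|$. Define $\mathcal B_P$ to be the set of $n$ such that, for some $j\ge2$,

$$L\{\eta\le y_j\le5\eta\}\ge\delta_n\qquad\text{or}\qquad L\{\eta\le y_j\le2m\sqrt{a_n}\}\ge1/m. \tag{8}$$

On $\Omega_n$, an accepted interval $J$ has $y_j\le2m\sqrt{a_n}$. Within $J$, the function $y_j$ changes by at most $2\eta$ over distances up to $\delta_n$.

Suppose that $\sup_Jy_j>3\eta$. If $y_j>3\eta$ throughout $J$, the second alternative in (8) holds. Otherwise $y_j=3\eta$ somewhere in $J$, and the first alternative holds.

Let $\kappa_n=\max_j\sup_{\hat N_j}y_j$, with an empty supremum equal to zero. We have shown that on $\Omega_n$,

$$\kappa_n\le2m\sqrt{a_n}\ \text{ always},\qquad\kappa_n\le3m^{-2}\ \text{ if }n\notin\mathcal B_P. \tag{9}$$

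Under C3, both measures in (8) are $O(\log^{-3}n)=o(\delta_n)$, so $\mathcal B_P$ is finite. For the same reason, on $\Omega_n$ and for large $n$, every accepted interval meets $N_j$.

**Step 3: Counting exceptional sample sizes.** By (8) and Tonelli's theorem, $\sum_{n\in\mathcal B_P}\delta_n/n$ is at most $\sum_{j\ge2}\int_\Delta\Psi(|\beta_0^{(j)}(\tau)|)\,d\tau$, where

$$\Psi(y)=\sum_n\frac{1\{1\le\sqrt n\,m_n^2\,y\le5\}}n+\sum_n\frac{1\{m_n^{-4}\le ny^2\le4m_n^2a_n\}}{n\,a_nm_n^4}.$$

Clearly $\Psi(0)=0$, so let $y>0$. As $m_n$ is nondecreasing, any two indices contributing to the first sum have ratio at most 25. That sum is thus at most $1+\log25<5$. The second sum is at most

$$4\sum_nn^{-1}\min\{ny^2,(ny^2)^{-1}\}\le12 .$$

This proves (4).

#### Part II (estimation)

Fix an arbitrary sequence of pilot samples in $\Omega_n'$, and argue conditionally on them. Then $T=(T_1,\dots,T_p)$ and the $\hat f_k$ are nonrandom. Limits valid along every such sequence also hold unconditionally, because $\Pr(\Omega_n')\to1$. Put $n_2=n-n_1$, so that $n_2/n\to1$.

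**Step 1: The discrete information.** For $h\in\mathcal L$, define

$$\gamma_h(x)=(g_h(t_k,x))_k,\qquad\varepsilon_i=(t_k-1\{U_i\le t_k\})_k,\qquad s_i(h)=[\varepsilon_i,\gamma_h(X_i)].$$

Direct calculation shows that $-s_i(h)$ is the average of $\dot g_h(\cdot,X_i)$ over the grid cell containing $U_i$. Hence $Es_i(h)=0$, $|s_i(h)|\le Cm\|h\|_\infty$, and

$$E\{s_i(h)s_i(h^*)\}=E[\gamma_h(X),\gamma_{h^*}(X)]=:\langle h,h^*\rangle_m .$$

Let $\Pi$ denote averaging over cells. Then $\|h\|_I^2-\|h\|_m^2=E\|(1-\Pi)\dot g_h\|_2^2$, and the two end cells contribute nothing.

On $\Delta$, compare $\dot g_h=\dot f\,X'h+f\,X'\dot h$ with the cellwise constant function $(\Pi\dot f)X'\Pi h+(\Pi f)X'\dot h$. Their $L_2$ distance is at most

$$C\|h\|_\infty\|(1-\Pi)\dot f\|_2+Cm^{-1}\|\dot h\|_2 .$$

Dominated convergence gives $E\|(1-\Pi)\dot f\|_2^2\to0$. Therefore

$$\|h\|_m=\{1+o(1)\}\|h\|_I\quad\text{uniformly over }h\in\mathcal L. \tag{10}$$

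**Step 2: Linearization.** Let $\bar e\in\mathcal L$ interpolate $e_n$, and substitute $w=\bar e+\sqrt n\,u$. With $\hat\gamma_w(x)=(\hat f_k(x)x'w(t_k))_k$, we have $R_i(u)=\varepsilon_i+\zeta_i-n^{-1/2}\hat\gamma_w(X_i)$, where

$$\zeta_{ik}=1\{U_i\le t_k\}-1\{Y_i\le X_i'\tilde\beta(t_k)\}+\hat f_k(X_i)X_i'(\tilde\beta-\beta_0)(t_k).$$

The Lipschitz continuity of $\dot\beta_0$ and the definition of $\Omega_n$ give $\sup_{k,x}|\hat f_k(x)-f_{t_k}(x)|\le n^{-1/5}$ for large $n$. It then follows from C2 that

$$|E(\zeta_{ik}\mid X_i)|\le n^{-2/3},\qquad E(\zeta_{ik}^2\mid X_i)\le n^{-1/3}.$$

Up to an additive constant and a positive factor, the objective is $\hat Q(w,w)-2\hat S(w)$, where

$$\hat Q(h,h^*)=\frac1{n_2}\sum_{i>n_1}[\hat\gamma_h(X_i),\hat\gamma_{h^*}(X_i)],\qquad\hat S(h)=\frac{\sqrt n}{n_2}\sum_{i>n_1}[\varepsilon_i+\zeta_i,\hat\gamma_h(X_i)].$$

Put $S(h)=(\sqrt n/n_2)\sum_{i>n_1}s_i(h)$. Note that $|[r,s]|\le Cm^2\|r\|_\infty\|s\|_\infty$ and $E(\varepsilon_i\mid X_i)=0$.

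On the $p(m+1)$ hat functions that span $\mathcal L$, the entries of $\hat Q-\langle\cdot,\cdot\rangle_m$ and of $\hat S-S$ therefore have root mean square $O(m^2n^{-1/6})$. By (6) and (10), the coefficients of $h$ in this basis are at most $C\|h\|_m$. Both differences thus have operator norm $O_p(n^{-1/7})$ with respect to $\|\cdot\|_m$. In particular, the minimizer $\hat w$ is unique with probability tending to one.

Let $\mathcal L_T=\mathcal L\cap\mathcal H_T$. Define $w^\circ\in\mathcal L_T$ by $\langle w^\circ,h\rangle_m=S(h)$ for all $h\in\mathcal L_T$. Then $E\|w^\circ\|_m^2\le Cm$.

Let $b\in\mathcal L$ have $j$th coordinate $-\sqrt n\beta_0^{(j)}$ on $T_j$ and zero at the other grid points, so that $\|b\|_m\le Cm\kappa_n$. The constraint is $w\in b+\mathcal L_T$. For $d=\hat w-b-w^\circ\in\mathcal L_T$, the normal equations give

$$\hat Q(d,d)=(\hat S-S)(d)-\hat Q(b,d)-\{\hat Q(w^\circ,d)-\langle w^\circ,d\rangle_m\}.$$

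Hence $\|\hat w-w^\circ\|_\infty\le Cm\kappa_n+o_p(1)$.

Outside $\hat N_j$, the $j$th coordinate of $\sqrt n(\hat\beta-\beta_0)$ is that of $e_n-\bar e+\hat w$, and $\|e_n-\bar e\|_\infty\le m^{-1/5}$. Inside $\hat N_j$, it is at most $\kappa_n$ in absolute value. Each point of $\hat N_j$ is within $1/m$ of $T_j$, where the $j$th coordinate of $w^\circ$ vanishes. Thus

$$\|\sqrt n(\hat\beta-\beta_0)-w^\circ\|_\infty\le Cm\kappa_n+C\omega(w^\circ,1/m)+o_p(1). \tag{11}$$

**Step 3: Limits of $w^\circ$.** Let $k_\Lambda$ represent $\Lambda$ in $(\mathcal L_T,\langle\cdot,\cdot\rangle_m)$. Then $\Lambda(w^\circ)=S(k_\Lambda)$ is a sum of independent centered terms, each bounded by $Cm\|k_\Lambda\|_m/\sqrt n$. Its variance is $(n/n_2)\|k_\Lambda\|_m^2$, so its fourth moment is at most $C\|k_\Lambda\|_m^4$. By (6) and (10),

$$E\|w^\circ(t)\|^4\le C,\qquad E\|w^\circ(t)-w^\circ(s)\|^4\le C|t-s|^2 .$$

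Thus $w^\circ$ is tight in $C(\Delta)^p$. Together with (9) and (11), this proves the rates in (i) and (ii).

From any subsequence, extract a further one along which each $T_j$ converges in Hausdorff distance to a closed set $A_j$, or is always empty, in which case put $A_j=\emptyset$. By Part I, $A_j\supset N_j$, with equality under C3. We claim that

$$\|k_\Lambda\|_m^2=\sup\{\Lambda(h)^2:h\in\mathcal L_T,\ \|h\|_m\le1\}\ \longrightarrow\ \operatorname{Var}\Lambda(W_A). \tag{12}$$

For the upper bound, (10) shows that the maximizers have subsequences converging weakly in $\mathcal H$ and uniformly. Their limits belong to the unit ball of $\mathcal H_A$. For the lower bound, take $h$ as in (D). Its interpolant eventually belongs to $\mathcal L_T$ and converges to $h$ in $\mathcal H$. This proves (12).

Lindeberg's theorem and tightness now give $w^\circ\Rightarrow W_A$. Since $\mathcal H_A\subset\mathcal H_N$, the process $W_N$ is distributed as $W_A$ plus an independent process. Anderson's lemma states that translating a centered Gaussian element cannot decrease its expected subconvex loss. Hence $E\ell(W_A)\le E\ell(W_N)$. With (9) and (11), this proves (ii).

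**Step 4: Local alternatives.** Assume C3, and let $Q_n\in\mathcal P_n(M)$. For events $E$ determined by at most $n$ observations, Cauchy–Schwarz gives $\Pr_{Q_n}(E)\le e^{M^2/2}\Pr_P(E)^{1/2}$. Thus $\Omega_n'$ still has probability tending to one. Likewise, (11) and the tightness of $w^\circ$ persist under $Q_n$.

Put $h_n=\sqrt n(\beta_{Q_n}-\beta_0)$ and $g_n(\tau,x)=\sqrt n\{\tau-Q_n(U\le\tau\mid X=x)\}$. The functions $g_n(\cdot,x)$ are uniformly Lipschitz, for almost every $x$.

The level $\tau^*=F(x'\beta_{Q_n}(\tau)\mid x)$ satisfies $\tau^*-\tau=n^{-1/2}g_n(\tau^*,x)$. Expanding $q(\tau^*,x)$ about $\tau$ gives

$$f_\tau(x)x'h_n(\tau)=g_n(\tau,x)+O(n^{-1/2})\quad\text{uniformly on }\Delta .$$

So $h_n$ is within $O(n^{-1/2})$ of the uniformly Lipschitz function $H_\tau^{-1}E\{Xg_n(\tau,X)\}$. Its interpolant $\bar h_n$ is therefore bounded in $\mathcal H$, and $\|h_n-\bar h_n\|_\infty\to0$. The same expansion gives

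$$E_{Q_n}S(k_\Lambda)=\langle\bar h_n,k_\Lambda\rangle_m+o(1).$$

Now $h_n^{(j)}$ vanishes on $N_j$, which has finitely many endpoints, and $T_j$ lies within $1/m$ of $N_j$. Thus $\bar h_n^{(j)}$ is nonzero at only $O(1)$ points of $T_j$, and is $O(1/m)$ there. Setting these values to zero moves $\bar h_n$ into $\mathcal L_T$, with a change of norm $O(m^{-1/2})$. Consequently $E_{Q_n}S(k_\Lambda)=\Lambda(h_n)+o(1)$.

The variance under $Q_n$ has the same limit as under $P$. By Lindeberg's theorem and tightness, $w^\circ-h_n\Rightarrow W_N$. With (9) and (11), this proves (iii). ∎

### Proof of Theorem 3

**Step 1: A smooth family.** Fix a design satisfying C1 with $|X^{(2)}|\le1$. For $b\in C^\infty[0,1]$ with $b(0)=0$ and $\|\dot b\|_\infty<1$, let $P_b$ be the distribution given by

$$Y=q_b(U),\qquad q_b(u)=\operatorname{logit}u+X^{(2)}b(u),$$

with $U$ uniform and independent of $X$. The conditional density $p_b$ at $q_b(u)$ satisfies

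$$\log p_b=\log\{u(1-u)\}-\log\{1+X^{(2)}u(1-u)\dot b(u)\}.$$

This is Lipschitz in $\operatorname{logit}u$, with constant $C(1+\|\ddot b\|_\infty)$. The derivative of $q_b$ with respect to $\operatorname{logit}u$ is at least $3/4$. It follows that $P_b\in\mathcal P$.

Let $b^\circ$ be another such function. If $q_b(u)=q_{b^\circ}(u^\circ)$, then $|\operatorname{logit}u-\operatorname{logit}u^\circ|\le\frac43\|b-b^\circ\|_\infty$. At this point, therefore,

$$|\log(p_b/p_{b^\circ})|\le C(1+\|\ddot b^\circ\|_\infty)\|b-b^\circ\|_\infty+|\dot b(u)-\dot b^\circ(u)|.$$

The right side is bounded, and $u$ is uniform under $P_b$. Hence the $\chi^2$ divergence of $P_b$ from $P_{b^\circ}$ is at most $C\int_0^1(\dot b-\dot b^\circ)^2$, where $C$ depends only on a bound for $\|\ddot b^\circ\|_\infty$.

In particular, $b\mapsto P_b$ is continuous from $C^\infty$ to total variation. By Cauchy–Schwarz, every event $E$ based on $n$ observations satisfies

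$$P_b(E)\le P_{b^\circ}(E)^{1/2}\exp\Big\{Cn\int_0^1(\dot b-\dot b^\circ)^2\Big\}. \tag{13}$$

**Step 2: From pointwise to locally uniform error control.** Let $\mathcal M$ be the set of pairs $(b,t)$ with $b$ as above, $t\in(\tau_L,\tau_U)$, and $b=0$ on $[0,t]$. It is a relatively open subset of a closed subset of $C^\infty[0,1]\times\Delta$, and so is a Baire space. Define

$$E_{n,t}=\{\hat\beta^{(2)}(s)\ne0\text{ for some rational }s\in[\tau_L,t)\},$$

$$\mathcal M_K=\{(b,t)\in\mathcal M:P_b(E_{n,t})\le e^{-a_n/K}\text{ for all }n\ge K\}.$$

Since the estimator has exponent $a_n$, the sets $\mathcal M_K$, $K=1,2,\dots$, cover $\mathcal M$.

Each $\mathcal M_K$ is closed in $\mathcal M$. Indeed, suppose that points $(b_i,t_i)\in\mathcal M_K$ converge to $(b,t)$. For $t'<t$ we eventually have $E_{n,t'}\subset E_{n,t_i}$, so $P_b(E_{n,t'})\le e^{-a_n/K}$. Now let $t'\uparrow t$.

By Baire's theorem, some $\mathcal M_K$ has an interior point $(b_*,t_*)$. After translating $b_*$ slightly to the right, we may assume that it vanishes on $[0,t_*+\delta]$ for some $\delta>0$.

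**Step 3: A staircase.** Let $\mathcal I$ be the set of block indices $l\ge1$ in $\mathcal B$. All indices below range over $\mathcal I$. Put $\alpha_l=a_{2^l}$. By (5) and (T1), $\sum_l1/\alpha_l<\infty$. Choose a nondecreasing sequence $\rho_l\to\infty$ with $1\le\rho_l\le l$ and $\sum_l\rho_l^3/\alpha_l<\infty$. Define

$$d_l=\rho_l^3/\alpha_l,\qquad c_l=\rho_l2^{-l/2},\qquad s_l=t_*+\sum_{i\ge l}d_i .$$

Let $\chi$ be a smooth nondecreasing function equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Put $\phi_l(\tau)=c_l\chi\{(\tau-s_l+d_l)/d_l\}$. This function rises from 0 to $c_l$ on $[s_l-d_l,s_l]$, and these intervals have disjoint interiors.

Since $1/d_l=O(l^2)$, we have $\sum_l\|\phi_l\|_{C^r}<\infty$ for every $r$. Set

$$b=b_*+\epsilon\sum_i\phi_i,\qquad b_l=b_*+\epsilon\sum_{i<l}\phi_i .$$

We have $s_l\downarrow t_*$, and $b_l$ vanishes on $[0,s_l]$ for large $l$. A basic neighborhood in $C^\infty$ restricts only finitely many derivatives. We can therefore fix $\epsilon>0$ so small that $\|\dot b\|_\infty<1$ and $(b_l,s_l)\in\mathcal M_K$ for all large $l$. The norms $\|\ddot b_l\|_\infty$ are bounded.

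**Step 4: Failure throughout $\mathcal B$.** By (T1), $\alpha_i\le C(3/2)^{i-l}\alpha_l$ for $i\ge l$. Hence

$$\int_0^1(\dot b-\dot b_l)^2\le C\sum_{i\ge l}\frac{c_i^2}{d_i}=C\sum_{i\ge l}\frac{2^{-i}\alpha_i}{\rho_i}\le\frac{C\,2^{-l}\alpha_l}{\rho_l}.$$

For $2^l\le n<2^{l+1}$, inequality (13) with $b^\circ=b_l$ gives

$$P_b(E_{n,s_l})\le\exp\{-a_n/(2K)+Ca_n/\rho_l\}\longrightarrow0 .$$

Outside $E_{n,s_l}$, the estimate $\hat\beta^{(2)}$ vanishes at levels arbitrarily close to $s_l$. Thus

$$\sqrt n\,\|\hat\beta^{(2)}-b\|_\infty\ge\sqrt n\,b(s_l)\ge\epsilon\,2^{l/2}c_l=\epsilon\rho_l\longrightarrow\infty .$$

The distribution $P_b$ does not depend on $n$, and it has $S_T=\{2\}$. ∎

### Proof of Corollary 1

For (i), choose $m_n$ satisfying (T2) with $m_n^5=o(\Sigma_n)$, and use the estimator of Section 3. By (4) and the monotonicity of $m_n$,

$$\sum_{k\le n,\ k\in\mathcal B_P}\frac1{ka_k}\le17p\,m_n^5=o(\Sigma_n).$$

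Part (ii) is Theorem 3 with $\mathcal B$ equal to the set of all positive integers. ∎
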